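# A Multi-Pass Memory Lower Bound for Scalable Frequentist Model Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Scalable model averaging replaces $2^p$ subset regressions by $p$ regressions on singular vectors. The decomposition occupies order $p^2$ numbers, and we ask what is lost with less memory. We consider Gaussian regression with known variance, $n\ge 2p$ observations, bounded signal-to-noise ratio, bounded condition number and unclustered singular values. An estimator reads the rows $q$ times in a fixed order and keeps $S$ bits, with no other restriction. If $q^2(S+p\log p)\le cp^2$, its worst-case excess risk is at least of order $\sigma^2p\min(1,s/q)$ over problems on which the best scalable weights have excess risk at most $\sigma^2s$. A Mallows-type estimator attains this rate with $O(p\log n)$ bits once $q\gtrsim\log(n/p)$. In contrast, one pass with $O(p^2\log n)$ bits gives $O(\sigma^2s\log p)$ when $n$ is polynomial in $p$. Within the first two budgets, the results determine how far the condition $p/\xi_n\to0$ for attaining the scalable oracle risk $\xi_n$ can be weakened. The proof rests on the Busemann–Straus–Grinberg inequality.

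**KEYWORDS:** Asymptotic optimality; Communication complexity; Mallows criterion; Singular value decomposition; Streaming data

## 1. Introduction

Frequentist model averaging combines least squares fits with weights chosen from the data, usually by a Mallows criterion (Hansen 2007) or by the jackknife (Hansen and Racine 2012). With $p$ predictors, averaging all subsets involves $2^p$ weights. Zhu et al. (2022) reduced this number to $p$ by averaging regressions on the left singular vectors of the design. They proved asymptotic optimality when $p/\xi_n\to0$, where $\xi_n$ is the smallest risk of such an average.

This condition tolerates an excess risk of order $p$, which ordinary least squares already attains. The singular value decomposition (SVD) can deliver much more. In a given orthonormal basis, the best weights can be mimicked up to a factor of order $\log p$; see Donoho and Johnstone (1994) and, for model averaging, Peng (2025). But the decomposition, like the Gram matrix, occupies order $p^2$ numbers. When $p$ is large, one would rather keep less and read the data several times.

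Existing lower bounds do not settle whether this is possible. Braverman et al. (2020) and Dereziński, Epperly, and Meyer (2026) studied algorithms that see a matrix only through its products with vectors. Arjevani and Shamir (2015) bounded the number of rounds in distributed optimization, under a restriction on the vectors that each machine may generate. An estimator that inspects the rows and encodes them freely falls outside these models. Dagan, Kur, and Shamir (2019) and Sharan, Sidford, and Valiant (2019) proved quadratic memory bounds for unrestricted streaming regression. Those results do not describe how risk decreases with the number of passes.

In this article, we find that dependence for arbitrary algorithms with memory up to order $p^2/q^2$, under the Gaussian model and the two conditions of Section 2. If the best weights have effective dimension $s$, then $q$ passes give minimax excess risk of order $\sigma^2p\min(1,s/q)$. This holds for $\log(n/p)\lesssim q\lesssim\sqrt{p/\log n}$. Raising the memory from order $p\log n$ to order $p^2/q^2$ does not change the rate. The lower bound holds for every fixed bound on the condition number that exceeds one.

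The proof divides the rows between two parties, each of whom holds a random subspace. It shows that the information they have published about the signal grows at most linearly in the number of messages. There are two ingredients. The first is a version of the principle that public discussion cannot increase conditional mutual information (Ahlswede and Csiszár 1993; Maurer 1993). The second is the inequality of Busemann and Straus (1960) and Grinberg (1991), which we turn into an entropy inequality by duality, as in Carlen and Cordero-Erausquin (2009). Parties holding subspaces appear in Dagan, Kur, and Shamir (2019), and Klartag and Regev (2011) used spherical Radon transforms in communication complexity. To our knowledge, the combination that yields linear growth is new.

The matching estimator uses polynomial weights, and its analysis relies on a filter constructed by Ostrovskii (2024). Lu, Goodhill, and Hu (2026) studied a related Krylov approximation to optimal spectral shrinkage.

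Section 2 states the lower bound, and Section 3 shows that it is attained. Section 4 draws the consequence for asymptotic optimality, and Section 5 concludes. All proofs are in the supplementary materials at the end.

## 2. Scalable Model Averaging With Limited Memory

### 2.1. The Scalable Oracle

Let
$$\mathbf y=\boldsymbol\mu+\mathbf e,\qquad \mathbf e\sim N(\mathbf 0,\sigma^2\mathbf I_n),$$
with $\sigma$ known. The fixed $n\times p$ design $\mathbf X$ has rank $p\ge3$, singular values $d_j$, left singular vectors $\mathbf u_{(j)}$ and hat matrix $\mathbf H$. The mean need not lie in its column space. The scalable estimator of Zhu et al. (2022) is
$$\hat{\boldsymbol\mu}(\mathbf w)=\sum_{j=1}^pw_j\mathbf u_{(j)}\mathbf u_{(j)}^\top\mathbf y,\qquad \mathbf w\in[0,1]^p .$$
Write $\beta_j=\mathbf u_{(j)}^\top\boldsymbol\mu$. Minimizing over each weight gives
$$\xi_n=\inf_{\mathbf w}E\|\hat{\boldsymbol\mu}(\mathbf w)-\boldsymbol\mu\|^2=\|(\mathbf I-\mathbf H)\boldsymbol\mu\|^2+\sigma^2\nu,\qquad \nu=\sum_{j=1}^p\frac{\beta_j^2}{\beta_j^2+\sigma^2}. \tag{1}$$
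We call $\nu$ the effective dimension. If singular values are tied, any SVD may be used to define it.

Every fit $\mathbf X\hat{\boldsymbol\theta}$ incurs the first term of (1). The rest of its risk is the excess risk $E\|\mathbf X\hat{\boldsymbol\theta}-\mathbf H\boldsymbol\mu\|^2$. This equals $\sigma^2\nu$ for the oracle weights and $\sigma^2p$ for least squares.

### 2.2. Streaming Estimators

A *$(q,S)$-estimator* reads $(\mathbf x_1,y_1),\ldots,(\mathbf x_n,y_n)$ in this order, $q$ times, and carries a state of $S$ bits from one row to the next. The new state may be any measurable function of the old state, the exact current row, the position in the stream and an independent random seed. The output $\hat{\boldsymbol\theta}$ is a function of the final state and the seed. Computation within a step is free.

Fix known numbers $0<a<b$ and put $\kappa=b/a$. The following conditions involve fixed constants $c_1\ge20$ and $c_2\ge1$.

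**Condition C.1.** There are angles $\phi_j\in[0,\pi]$ with
$$d_j^2=\frac{a+b}2+\frac{b-a}2\cos\phi_j,\qquad j=1,\ldots,p,$$
and no interval of length $(\log p)/p$ contains more than $c_1\log p$ of them.

**Condition C.2.** $\|\boldsymbol\mu\|^2\le c_2\sigma^2n$.

**Remark.** C.1 bounds the condition number and excludes large clusters of singular values. Some restriction on clusters is needed: if all singular values coincide, every orthonormal basis of the column space is a singular basis. C.2 is the usual bound on the signal. Imposing these conditions only strengthens a lower bound.

For $s\ge1$, define
$$R(q,S,s)=\inf_{\hat{\boldsymbol\theta}}\ \sup_{(\mathbf X,\boldsymbol\mu)}E\|\mathbf X\hat{\boldsymbol\theta}-\mathbf H\boldsymbol\mu\|^2 .$$
The infimum is over $(q,S)$-estimators. The supremum is over pairs that satisfy C.1, C.2 and $\nu\le s$. Below, $c$ and $C$ are positive constants depending only on $\kappa,c_1,c_2$.

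### 2.3. Lower Bound on the Excess Risk

**Theorem 1.** There is an absolute constant $c_0>0$ such that, if $n\ge2p$ and
$$q^2(S+p\log p)\le c_0p^2, \tag{2}$$
then for every $s\ge1$,
$$R(q,S,s)\ge\frac{c_0}{\kappa}\,\sigma^2p\min\Big(1,\frac sq\Big).$$

The hard instances are correctly specified and have distinct singular values. For $s=1$, the mean is a multiple of the leading left singular vector. Regression on the first principal component then has risk $\sigma^2$, while every estimator satisfying (2) has worst-case risk at least of order $\sigma^2p/q$. For $s\ge q$, no such estimator improves on least squares by more than a constant factor.

The proof covers more than streaming. It allows two machines with unlimited memory, each holding a block of rows and all of $\mathbf y$, to exchange $2q$ messages of $S$ bits. The estimate may be any function of $\mathbf y$ and these messages.

## 3. A Mallows-Type Estimator That Attains the Bound

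For an integer $k\ge1$, let $\mathcal F_k$ be the set of cosine polynomials $f(\phi)=\sum_{\ell=0}^{k-1}f_\ell\cos\ell\phi$ with $0\le f\le1$. We use the weights
$$w_j(f)=f(\phi_j)\{1-(1-d_j^2/b)^k\}\in[0,1]$$
and choose $\hat f\in\mathcal F_k$ to minimize
$$\mathcal M(f)=\|\mathbf y-\hat{\boldsymbol\mu}(\mathbf w(f))\|^2+165c_1\sigma^2pf_0 . \tag{3}$$
This is a convex problem in $k$ variables, in which $pf_0$ stands in for the sum of the weights.

No SVD is required. Put
$$\mathbf G=\frac{2\mathbf X^\top\mathbf X-(a+b)\mathbf I}{b-a},\qquad x(t)=\frac{a+b}2+\frac{b-a}2t,\qquad\boldsymbol\gamma=\mathbf X^\top\mathbf y .$$
The function
$$g_f(t)=f(\arccos t)\,\frac{1-\{1-x(t)/b\}^k}{x(t)}$$
is a polynomial of degree at most $2k-2$, and $\hat{\boldsymbol\mu}(\mathbf w(f))=\mathbf Xg_f(\mathbf G)\boldsymbol\gamma$. The residual sum of squares equals $\|\mathbf y\|^2+\boldsymbol\gamma^\top h_f(\mathbf G)\boldsymbol\gamma$, where $h_f=xg_f^2-2g_f$ has degree at most $4k-3$. Let $T_\ell$ denote the Chebyshev polynomials.

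**Algorithm 1.** Scalable model averaging in $6k$ passes

1. Compute $\boldsymbol\gamma$ in one pass.
2. Compute $\boldsymbol\gamma^\top T_\ell(\mathbf G)\boldsymbol\gamma$ for $\ell\le4k-3$ by the three-term recurrence, using one pass for each product with $\mathbf G$.
3. Minimize (3) from these numbers.
4. Run the recurrence again to form $\hat{\boldsymbol\theta}=g_{\hat f}(\mathbf G)\boldsymbol\gamma$.

**Theorem 2.** Under Condition C.1, for $1\le k\le p/\log p$,
$$E\|\mathbf X\hat{\boldsymbol\theta}-\mathbf H\boldsymbol\mu\|^2\le C\sigma^2p\min\Big(1,\frac{1+\nu}k\Big)+Ce^{-2k/\kappa}\|\boldsymbol\mu\|^2 . \tag{4}$$
If C.2 also holds, then (4) is attained by a $(6k,Cp\log n)$-estimator and by a $(1,Cp^2\log n)$-estimator.

The estimator does not need to know $\nu$. Combining Theorems 1 and 2 gives the minimax rate.

**Theorem 3.** Let $n\ge2p$ and $s\ge1$.

(a) If
$$q\ge C\log(n/p)\qquad\text{and}\qquad Cp\log n\le S\le cp^2/q^2, \tag{5}$$
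then $R(q,S,s)\asymp\sigma^2p\min(1,s/q)$.

(b) If $\kappa\log(n/p)\le\lfloor p/\log p\rfloor$ and $S\ge Cp^2\log n$, then $R(1,S,s)\le C\sigma^2s\log p$.

For example, take $n=3p$ and $s=q=\lceil p^{0.1}\rceil$. One pass with $Cp^2\log p$ bits gives excess risk $O(\sigma^2p^{0.1}\log p)$. With $cp^{1.8}$ bits, the minimax excess risk is still of order $\sigma^2p$ after $p^{0.1}$ passes.

## 4. Application to Asymptotic Optimality

Let $p,q,S,s$ depend on $n$. Let $\mathcal P_n$ consist of the pairs that satisfy C.1, C.2, $\nu\le s$ and $\|(\mathbf I-\mathbf H)\boldsymbol\mu\|^2=\tau_n$. Assume that $\tau_n\le\sigma^2n/2$ and $\sigma^2s/\tau_n\to0$. By (1), $\xi_n/\tau_n\to1$ uniformly on $\mathcal P_n$.

**Corollary 1.** Suppose that $n>2p$ and (5) holds. There are $(q,S)$-estimators with
$$\sup_{\mathcal P_n}\frac{E\|\mathbf X\hat{\boldsymbol\theta}-\boldsymbol\mu\|^2}{\xi_n}\to1$$
if and only if
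$$\frac{\sigma^2p}{\tau_n}\min\Big(1,\frac sq\Big)\to0 .$$

Within the budget (5), the condition $p/\xi_n\to0$ can therefore be weakened by the factor $\min(1,s/q)$ and no further. If $q=O(s)$, it is necessary. With the memory of Theorem 3(b), $\sigma^2s\log p/\xi_n\to0$ is enough.

The minimum loss of all-subset averaging on the original predictors is at least $\tau_n$, so the sufficiency statement also gives an upper bound relative to that benchmark. Necessity is asserted only for the scalable oracle.

## 5. Conclusion and Discussion

We have found the minimax cost of imitating scalable model averaging with $q$ passes and memory up to order $p^2/q^2$. In that range, polynomial weights are rate optimal among all algorithms, however they encode the data.

The results leave open the risk for memory between $p^2/q^2$ and $p^2\log n$. They also say nothing about lower bounds for $q$ beyond order $\sqrt{p/\log p}$. The lower bound is a worst case over designs with a fixed row order, and we do not impose the bound on the entries of the singular vectors used by Zhu et al. (2022). Its constants are far from optimized. The upper bound assumes Gaussian errors and known $\sigma$, $a$ and $b$. Random row orders and unknown heteroscedasticity would need further work.

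## Supplementary Materials

We write $D$ for Kullback–Leibler divergence, $I$ for mutual information and $\mathrm{Ent}$ for Shannon entropy, all in nats. We repeatedly use the variational inequality
$$E_Pg\le D(P\|Q)+\log E_Qe^g . \tag{S1}$$
We also use Bernstein's inequality: a trigonometric polynomial $F$ of degree at most $k$ satisfies $\|F'\|\le k\|F\|$, in both the supremum norm and the $L^1$ norm over a period.

### S.1. An Information Inequality for Random Subspaces

Let $V$ be a uniformly distributed $k$-dimensional subspace of $\mathbb R^d$, where $1\le k<d$. Let $\omega_d$ be the volume of the unit ball. The Busemann–Straus–Grinberg inequality states that
$$E\,\mathrm{vol}_k(K\cap V)^d\le\frac{\omega_k^d}{\omega_d^k}\,\mathrm{vol}_d(K)^k$$
for every bounded Borel set $K\subset\mathbb R^d$; see Gardner (2007) for this generality.

For a Borel function $f\ge0$ on the unit sphere, let $\mathcal Rf(V)$ be its average over the unit sphere of $V$. Applying the inequality to the star-shaped set with radial function $f^{1/k}$ gives
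$$E\{\mathcal Rf(V)\}^d\le\Big(\int f^{d/k}\Big)^k, \tag{S2}$$
where the integral uses the uniform probability measure. Unbounded $f$ are covered by monotone convergence.

**Lemma 1.** Given $V$, let $\boldsymbol\zeta$ be uniform on the unit sphere of $V$. For any random element $\Pi$ with $I(\boldsymbol\zeta,V;\Pi)<\infty$,
$$\frac kd\,I(\boldsymbol\zeta;\Pi)\le I(\boldsymbol\zeta;\Pi\mid V)+\frac1d\,I(V;\Pi).$$

*Proof.* Condition on $\Pi=\pi$. Let $h$ be the conditional density of $\boldsymbol\zeta$ with respect to its marginal law, which is uniform, and put $f=h^{k/d}$. Applying (S1) conditionally on $V$ gives
$$\frac kdD(P_{\boldsymbol\zeta|\pi}\|P_{\boldsymbol\zeta})=E\{\log f(\boldsymbol\zeta)\mid\pi\}\le E\{D(P_{\boldsymbol\zeta|V,\pi}\|P_{\boldsymbol\zeta|V})\mid\pi\}+E\{\log\mathcal Rf(V)\mid\pi\}.$$
Since $\int f^{d/k}=1$, (S1) and (S2) give
$$d\,E\{\log\mathcal Rf(V)\mid\pi\}\le D(P_{V|\pi}\|P_V)+\log E\{\mathcal Rf(V)\}^d\le D(P_{V|\pi}\|P_V).$$
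Average over $\pi$. ∎

### S.2. The Hard Instances

By rescaling, take $\sigma=b=1$. For small $c_0$, condition (2) forces $p$ to be large and $q\le\sqrt p$. Replace $s$ by the largest odd integer not exceeding $\min(s,q)$, which costs at most a factor of 3 in the claimed bound. Assume that $p$ is even; the odd case is treated at the end of Section S.3. Write $p-s=2m+1$.

Let $\mathbf Z=(\mathbf z_1,\ldots,\mathbf z_s)$ be a uniformly distributed orthonormal frame in $\mathbb R^p$. Define symmetric orthogonal matrices $\mathbf A$ and $\mathbf B$ as follows.

- $\mathbf A$ exchanges $\mathbf z_\ell$ and $\mathbf z_{\ell+1}$ for odd $\ell<s$, and fixes $\mathbf z_s$.
- $\mathbf B$ exchanges $\mathbf z_\ell$ and $\mathbf z_{\ell+1}$ for even $\ell<s$, and fixes $\mathbf z_1$.
- On the orthogonal complement of $\mathbf Z$, each matrix equals $+1$ on a uniformly distributed $m$-dimensional subspace and $-1$ on the rest. Given $\mathbf Z$, these two subspaces are independent.

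Choose $\alpha,\alpha'$ with $\alpha+\alpha'=\sqrt{b/2}$ and $\alpha-\alpha'=\sqrt{a/2}$. Set
$$\mathbf X=\begin{pmatrix}\alpha\mathbf I+\alpha'\mathbf A\\ \alpha\mathbf I+\alpha'\mathbf B\\ \mathbf 0\end{pmatrix},\qquad\boldsymbol\mu=M\mathbf X\mathbf z_1,\qquad M^2=\frac{sp}{1536\,q}.$$
Then $\mathbf G=(\mathbf A+\mathbf B)/2$. The mean is a function of $\mathbf Z$ alone, because $\mathbf A\mathbf z_1$ and $\mathbf B\mathbf z_1$ are. Also $\|\boldsymbol\mu\|^2\le M^2\le p$, so C.2 holds.

**Lemma 2.** Almost surely the singular values are distinct and $\nu\le s$. With probability at least $1-1/p$, no interval of length $(\log p)/p$ contains more than $17\log p$ of the $\phi_j$.

*Proof.* On the span of $\mathbf Z$ we have $\mathbf G\mathbf z_\ell=(\mathbf z_{\ell-1}+\mathbf z_{\ell+1})/2$, with the conventions $\mathbf z_0=\mathbf z_1$ and $\mathbf z_{s+1}=\mathbf z_s$. The eigenvalues there are $\cos(\pi j/s)$ for $0\le j<s$.

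On the complement, the eigenvalues are $-1$ and $\pm\cos\vartheta_i$, where $\vartheta_1,\ldots,\vartheta_m$ are the principal angles between two independent uniform $m$-dimensional subspaces of $\mathbb R^{2m+1}$. By the null distribution of canonical correlations (Muirhead 1982, Section 11.3), the unordered angles have density on $[0,\pi/2]^m$ proportional to
$$\prod_i\sin\vartheta_i\prod_{i<j}|\cos^2\vartheta_i-\cos^2\vartheta_j| .$$
The spectrum is therefore simple almost surely. Hence $\mathbf z_1$ lies in the span of $s$ right singular vectors, and $\nu\le s$.

Given the other angles, $\vartheta_1$ has density proportional to $|F|$, where
$$F(t)=\sin t\prod_{i\ge2}(\cos^2t-\cos^2\vartheta_i)$$
has degree less than $p$. The maximum of $|F|$ is attained in $[0,\pi/2]$, so Bernstein's inequality gives $\int_0^{\pi/2}|F|\ge\|F\|_\infty/(4p)$.

Let $\delta=(\log p)/p$ and $L=\lceil8\log p\rceil$. If $L$ of the other angles lie within $\delta$ of $t$, the interpolation remainder formula and Bernstein's inequality give
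$$|F(t)|\le\frac{(p\delta)^L}{L!}\|F\|_\infty\le(e/8)^L\|F\|_\infty\le p^{-8}\|F\|_\infty .$$
The conditional density at such $t$ is thus at most $4p^{-7}$. By a union bound, the probability that some angle has $L$ others within $\delta$ is at most $2\pi p^{-6}$.

The $\phi_j$ consist of the $\vartheta_i$, the $\pi-\vartheta_i$, the point $\pi$, and $s$ points spaced $\pi/s>\delta$ apart. Outside the exceptional event, an interval of length $\delta$ contains at most $2L+2\le17\log p$ of them. ∎

**Lemma 3.** If $I(\mathbf Z,\mathbf A,\mathbf B;\Pi)\le K<\infty$, then
$$I(\mathbf Z;\Pi)\le2I(\mathbf Z;\Pi\mid\mathbf A)+\frac{4sK}p .$$
The same inequality holds with $\mathbf B$ in place of $\mathbf A$.

*Proof.* Let $\boldsymbol\zeta_1,\ldots,\boldsymbol\zeta_s$ be the vectors
$$\frac{\mathbf z_1+\mathbf z_2}{\sqrt2},\ \frac{\mathbf z_1-\mathbf z_2}{\sqrt2},\ \frac{\mathbf z_3+\mathbf z_4}{\sqrt2},\ \frac{\mathbf z_3-\mathbf z_4}{\sqrt2},\ \ldots,\ \mathbf z_s .$$
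They are in one-to-one correspondence with $\mathbf Z$. Jointly with $\mathbf A$, they are distributed as the first $s$ columns of a Haar orthogonal matrix $\mathbf O$ together with $\mathbf O\,\mathrm{diag}(1,-1,\ldots,1,-1)\,\mathbf O^\top$.

Condition on $\boldsymbol\zeta_{<i}$, whose orthogonal complement has dimension $d=p-i+1\ge p/2$. Inside this complement, the eigenspace of $\mathbf A$ for the eigenvalue $(-1)^{i-1}$ is uniformly distributed and has dimension $\lceil d/2\rceil$. It determines $\mathbf A$, and $\boldsymbol\zeta_i$ is uniform on its unit sphere. Lemma 1 gives
$$\tfrac12I(\boldsymbol\zeta_i;\Pi\mid\boldsymbol\zeta_{<i})\le I(\boldsymbol\zeta_i;\Pi\mid\boldsymbol\zeta_{<i},\mathbf A)+\tfrac2pI(\mathbf A;\Pi\mid\boldsymbol\zeta_{<i}).$$
The last mutual information is at most $K$. Sum over $i$ and use the chain rule. For $\mathbf B$, reverse the order of the $\mathbf z_\ell$. ∎

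### S.3. Proof of Theorem 1

Fix a $(q,S)$-estimator and run it on the random instance of Section S.2.

*Step 1: A two-party protocol.* Let $\Pi_0$ consist of $\mathbf y$ and the seed. In pass $i$, let $W_{2i-1}$ be the state after the first $p$ rows, and let $W_{2i}$ be the state at the end of the pass.

We append $s-1$ messages that turn an estimate of $\mathbf z_1$ into an estimate of the whole frame. Fix a $1/(8s)$-net of the unit sphere with at most $(1+16s)^p\le p^p$ points. Let $\mathbf v_1=\hat{\boldsymbol\theta}/\|\hat{\boldsymbol\theta}\|$, or a fixed unit vector if $\hat{\boldsymbol\theta}=\mathbf 0$. For $1\le\ell<s$, let $W_{2q+\ell}=\mathbf v_{\ell+1}$ be the net point nearest to $\mathbf A\mathbf v_\ell$ if $\ell$ is odd, and nearest to $\mathbf B\mathbf v_\ell$ if $\ell$ is even. The orthogonal matrix used at this step maps $\mathbf z_\ell$ to $\mathbf z_{\ell+1}$. Therefore
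$$\mathbf v_\ell^\top\mathbf z_\ell\ge\mathbf v_1^\top\mathbf z_1-\tfrac18,\qquad\ell=1,\ldots,s. \tag{S3}$$

There are $r=2q+s-1<3q$ messages. Put $\Pi_t=(\Pi_0,W_1,\ldots,W_t)$. For odd $t$, $W_t$ is a function of $(\mathbf A,\Pi_{t-1})$. For even $t$, it is a function of $(\mathbf B,\Pi_{t-1})$.

Each message has entropy at most $S'=S+p\log p$. Moreover,
$$I(\mathbf Z,\mathbf A,\mathbf B;\Pi_0)=I(\mathbf Z;\mathbf y)\le E\|\boldsymbol\mu\|^2/2\le M^2/2\le S' . \tag{S4}$$
Hence $I(\mathbf Z,\mathbf A,\mathbf B;\Pi_t)\le3qS'$ for all $t\le r$. Define
$$I_t=I(\mathbf Z;\Pi_t),\qquad I_t^A=I(\mathbf Z;\Pi_t\mid\mathbf A),\qquad I_t^B=I(\mathbf Z;\Pi_t\mid\mathbf B).$$
Lemma 3 gives
$$I_t\le2\min(I_t^A,I_t^B)+\eta,\qquad\eta=12sqS'/p. \tag{S5}$$

*Step 2: A monotone quantity.* We claim that
$$I_t^A+I_t^B-I_t\le M^2/2\qquad(0\le t\le r). \tag{S6}$$
By (S4), $I_0^A$ and $I_0^B$ are at most $I_0\le M^2/2$, which proves the case $t=0$.

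The matrices $\mathbf A$ and $\mathbf B$ are independent given $(\mathbf Z,\Pi_0)$. Given the past, each message is a function of only one of them. By induction, they are independent given $(\mathbf Z,\Pi_t)$ for every $t$.

Suppose that $t$ is odd. Then $I_t^A=I_{t-1}^A$, and $W_t$ is independent of $\mathbf B$ given $(\mathbf Z,\Pi_{t-1})$. Consequently,
$$\begin{aligned}I_t^B-I_{t-1}^B&=\mathrm{Ent}(W_t\mid\mathbf B,\Pi_{t-1})-\mathrm{Ent}(W_t\mid\mathbf Z,\mathbf B,\Pi_{t-1})\\&\le\mathrm{Ent}(W_t\mid\Pi_{t-1})-\mathrm{Ent}(W_t\mid\mathbf Z,\Pi_{t-1})=I_t-I_{t-1}.\end{aligned}$$
The case of even $t$ is symmetric. The left side of (S6) is thus nonincreasing, and the claim follows.

*Step 3: Linear growth.* For odd $t$, apply (S5), then (S6), then (S5) again:
$$I_t\le2I_{t-1}^A+\eta\le2I_{t-1}-2I_{t-1}^B+M^2+\eta\le I_{t-1}+M^2+2\eta .$$
The same bound holds for even $t$. Here the exact exponent in (S2) is essential, since a coefficient larger than 2 in (S5) would allow exponential growth. Summing and using (2),
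$$I_r\le3q(M^2+2\eta)=\frac{sp}{512}+\frac{72sq^2S'}p\le\frac{sp}{256},$$
provided that $c_0$ is small enough.

*Step 4: From information to risk.* Given its predecessors, $\mathbf z_\ell$ is uniform on the unit sphere of a space of dimension at least $p/2$. For a fixed unit vector $\mathbf v$, its conditional moment generating function therefore satisfies $E\exp(\lambda\mathbf v^\top\mathbf z_\ell)\le\exp(\lambda^2/p)$.

Apply (S1) to the joint law of $(\mathbf Z,\Pi_r)$ and the product of its marginals. This gives
$$\lambda\,E\sum_{\ell=1}^s\mathbf v_\ell^\top\mathbf z_\ell\le I_r+s\lambda^2/p .$$
With $\lambda=p/16$, the expected sum is at most $s/8$. By (S3), $\rho=\mathbf v_1^\top\mathbf z_1$ satisfies $E\rho\le1/4$.

Since $\hat{\boldsymbol\theta}$ is a nonnegative multiple of $\mathbf v_1$,
$$\|\mathbf X\hat{\boldsymbol\theta}-\boldsymbol\mu\|^2\ge\frac1\kappa\|\hat{\boldsymbol\theta}-M\mathbf z_1\|^2\ge\frac{M^2}\kappa(1-\rho_+^2)\ge\frac{M^2}\kappa\cdot\frac{1-\rho}2 .$$
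The variable $(1-\rho)/2$ lies in $[0,1]$ and has mean at least $3/8$. Restricted to the event of Lemma 2, its expectation is at least $3/8-1/p\ge1/4$. Some admissible pair therefore has excess risk at least $M^2/(4\kappa)$, as required.

For odd $p$, use the construction with $p-1$ columns. Add one column with a single entry $\sqrt b$, placed in an otherwise zero row, and give it coefficient zero. This adds one angle, so C.1 still holds. Apply the argument to the first $p-1$ coordinates of $\hat{\boldsymbol\theta}$. ∎

### S.4. Proof of Theorem 2

Take $\sigma=b=1$, and put $\varepsilon_j=\mathbf u_{(j)}^\top\mathbf e$.

*Step 1: The noise.* Divide $[0,\pi]$ into $k$ cells of equal length. By C.1 and $k\le p/\log p$, each cell contains at most $N=5c_1p/k$ angles. Let $Q_i$ be the sum of $\varepsilon_j^2$ over cell $i$, and set
$$\Lambda=11c_1p/k\ge2N+4\log k .$$
The penalty in (3) is then $15\Lambda kf_0$. From $t_+\le2e^{t/4}$ and $Ee^{Q_i/4}\le2^{N/2}$, the variable $\Omega=\sum_i(Q_i-\Lambda)_+$ satisfies $E\Omega\le2$.

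For $f\in\mathcal F_k$, Bernstein's inequality bounds the sum of the cell maxima of $f$ by
$$\frac k\pi\int_0^\pi f+\int_0^\pi|f'|\le5kf_0 .$$
Hence, simultaneously for all $f\in\mathcal F_k$,
$$\sum_jw_j(f)\varepsilon_j^2\le5\Lambda kf_0+\Omega. \tag{S7}$$

*Step 2: A comparison filter.* The following construction is from Ostrovskii (2024, Proposition 2.1). Fix $J\subset\{1,\ldots,p\}$. Let $\mathbf t(\phi)=(e^{\mathrm i\ell\phi})_{0\le\ell<k}$, and let $\mathbf P$ be the orthogonal projection onto the span of $\{\mathbf t(\pm\phi_j):j\in J\}$. Then $f^\circ(\phi)=\|\mathbf P\mathbf t(\phi)\|^2/k$ belongs to $\mathcal F_k$ and equals 1 at $\phi_j$ for $j\in J$. Its constant coefficient satisfies $kf_0^\circ=\operatorname{tr}\mathbf P\le\min(2|J|,k)$.

*Step 3: The risk.* Put $\Delta_j(f)=w_j(f)(\beta_j+\varepsilon_j)-\beta_j$. Write $\hat{\boldsymbol\Delta}$ and $\boldsymbol\Delta^\circ$ for its values at $\hat f$ and $f^\circ$. The excess loss is $\|\hat{\boldsymbol\Delta}\|^2$, and $\mathcal M(\hat f)\le\mathcal M(f^\circ)$ reads
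$$\|\hat{\boldsymbol\Delta}\|^2+15\Lambda k\hat f_0\le\|\boldsymbol\Delta^\circ\|^2-2\boldsymbol\varepsilon^\top\boldsymbol\Delta^\circ+15\Lambda kf_0^\circ+2\boldsymbol\varepsilon^\top\hat{\boldsymbol\Delta}. \tag{S8}$$
We bound the last term coordinatewise:
$$2\varepsilon_j\hat\Delta_j\le\begin{cases}\hat\Delta_j^2/2+2\varepsilon_j^2,&j\in J,\\ 3w_j(\hat f)\varepsilon_j^2+\beta_j^2-2\beta_j\varepsilon_j,&j\notin J.\end{cases}$$
By (S7), the weighted noise terms sum to at most $15\Lambda k\hat f_0+3\Omega$. Also
$$E\big(\|\boldsymbol\Delta^\circ\|^2-2\boldsymbol\varepsilon^\top\boldsymbol\Delta^\circ\big)\le\sum_j\{1-w_j(f^\circ)\}^2\beta_j^2\le\sum_{j\notin J}\beta_j^2+e^{-2k/\kappa}\|\boldsymbol\mu\|^2 .$$
Taking expectations in (S8) yields
$$E\|\hat{\boldsymbol\Delta}\|^2\le4\sum_{j\notin J}\beta_j^2+4|J|+30\Lambda\min(2|J|,k)+12+2e^{-2k/\kappa}\|\boldsymbol\mu\|^2 .$$
For $J=\{j:|\beta_j|>1\}$, we have $|J|+\sum_{j\notin J}\beta_j^2\le2\nu$. This choice and the choice $J=\{1,\ldots,p\}$ together prove (4).

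*Step 4: Finite precision.* Assume C.2. If some $|y_i|$ exceeds $(\sqrt{c_2}+2)\sqrt n$, output zero. This event has probability at most $2ne^{-2n}$ and contributes $O(1)$ to the risk.

Otherwise, Algorithm 1 uses at most $6k$ passes and stores $O(p+k)=O(p)$ numbers, each bounded by $n^C$. Round them to multiples of $\delta$ after every row. A product with $\mathbf G$ then has error at most $Cn\sqrt p\,\delta$.

An error made in the recurrence is later multiplied by a Chebyshev polynomial of the second kind in $\mathbf G$, whose norm is at most $4k$. All computed vectors and moments are therefore accurate to $n^C\delta$. On $[-1,1]$ we have $|g_f|\le\kappa$ and $|h_f|\le2\kappa$, so the Chebyshev coefficients of these polynomials are at most $4\kappa$ in absolute value.

Take $\delta=n^{-C'}$ with $C'$ large. Apart from the constant $\|\mathbf y\|^2$, the criterion is then computed within 1, uniformly over $\mathcal F_k$. Minimize it within one state update, and store the rounded coefficients of $g_{\hat f}$. The final fit is computed within distance 1. These errors add 2 to the right side of (S8) and change only the constant in (4). The memory used is $O(p\log n)$ bits.

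For the one-pass version, accumulate $\mathbf X^\top\mathbf X$ and $\mathbf X^\top\mathbf y$ at the same precision, using $O(p^2\log n)$ bits. Then run the recurrence on the stored matrix. The same error analysis applies. ∎

### S.5. Proofs of Theorem 3 and Corollary 1

If $k\ge\kappa\log(n/p)$, then C.2 gives
$$e^{-2k/\kappa}\|\boldsymbol\mu\|^2\le c_2\sigma^2pe^{-k/\kappa}\le c_2\kappa\sigma^2p/k .$$
So the second term of (4) is absorbed by the first. Taking $k=\lfloor p/\log p\rfloor$ proves part (b).

With suitable constants, (5) implies (2), and Theorem 1 gives the lower bound in part (a). Condition (5) also implies that $k=\lfloor q/6\rfloor$ lies between $\max\{1,\kappa\log(n/p)\}$ and $p/\log p$. Theorem 2 then gives the upper bound.

On $\mathcal P_n$, the risk equals $\tau_n$ plus the excess risk. The ratio in Corollary 1 therefore tends to one exactly when the largest excess risk is $o(\tau_n)$. Sufficiency follows from part (a).

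For necessity, give $\boldsymbol\mu$ the entry $\sqrt{\tau_n}$ in a zero row of the hard design. The resulting admissible pairs belong to $\mathcal P_n$. The response in that row is independent of all the other variables, so the proof of Theorem 1 applies unchanged. ∎
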